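# EXACT LIMITS ON ESTIMATING THE CONVERGENCE RATE OF A REVERSIBLE SAMPLER FROM ONE OBSERVED FUNCTION

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stationary reversible Markov chain, with nonnegative spectrum and a spectral gap, is observed for $N$ steps through one bounded function. We determine how accurately the geometric rate $\lambda$ of its autocorrelations can be estimated. We construct an asymptotic lower confidence bound for $\lambda$. For every possible autocorrelation sequence there is an independence Metropolis sampler on which no such bound does better, apart from a change of $N$ to $N^{1+\eta}$. The error is $N^{-1/2+o(1)}$ when the transition operator is compact. It is $N^{-\kappa+o(1)}$, with an explicit $\kappa<1/2$, when $\lambda$ is an eigenvalue above a single band of continuous spectrum. It is asymptotic to an explicit multiple of $(\log N)^{-2}$ when $\lambda$ is a power-law edge of such a band, as in the example of Smith and Tierney. In this last case, no estimator of any kind attains a prescribed rate $o((\log N)^{-2})$ for every sampler. We also find the exact local minimax error when the spectral mass near $\lambda$ is bounded below.

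## 1. Introduction

Suppose a sampler has been run for $N$ steps, and all that has been kept is the sequence $Y_i=f(X_i)$, $0\le i<N$. For instance, $f$ might be the indicator of a set $E$. We would like to infer from this record how fast the sampler converges.

We assume that the chain is stationary, that its kernel $K$ is reversible with respect to $\Pi$, and that $0\le f\le1$. For $0<\beta<1$ and $\sigma>0$, let $\mathcal C(\beta,\sigma)$ be the class of pairs $(K,f)$ such that $\mathrm{Var}_\Pi f\ge\sigma^2$ and the spectrum of $K$ on the mean-zero functions in $L^2(\Pi)$ lies in $[0,\beta]$. Every chain considered below belongs to one of these classes. Nonnegativity of the spectrum can always be arranged by recording every second state. By the spectral theorem,

$$\mathrm{corr}(Y_0,Y_n)=m_n(\mu)\equiv\int x^n\,\mu(dx) \tag{1}$$

for a probability measure $\mu$ on $[0,\beta]$. The quantity to be estimated is

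$$\lambda=\lambda(\mu)=\max\operatorname{supp}\mu=\lim_{n\to\infty}m_n(\mu)^{1/n}.$$

This is the convergence rate as seen through $f$. It never exceeds the $L^2$ rate of $K$, and the two agree for the samplers used in our lower bounds. If $f=1_E$ and $\rho=\Pi(E)$, then

$$\Pr\{X_n\in E\mid X_0\in E\}=\rho+(1-\rho)m_n(\mu). \tag{2}$$

Garren and Smith (2000) estimated the rate by fitting $\rho+c\lambda^n$ to probabilities of this kind, under a Hilbert-Schmidt assumption. Smith and Tierney (1996), extending work of Liu (1996), computed the transition probabilities of the independence sampler. They exhibited a case with error of order $\lambda^n/n$, and suggested Laplace approximations as a replacement for the single exponential. Our subject is the statistical question behind that suggestion: how well can $\lambda$ be estimated, by any method?

We use one estimator $\hat\lambda$, which needs no knowledge of $\mu$ and is an asymptotic lower confidence bound. Under the conditions stated in Theorem 3, its error is as follows.

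| Spectrum seen through $f$ | $\lambda-\hat\lambda$ |
|---|---|
| eigenvalues accumulating only at $0$ | $N^{-1/2+o(1)}$ |
| $\lambda$ an eigenvalue above a band $[a,b]$ | $N^{-\omega(\lambda)/2+o(1)}$ |
| $\lambda=b$, with density $\sim c(\lambda-x)^{\alpha-1}$ at the edge | $\sim\{4j_{\alpha-1}/(A\log N)\}^2$ |

Here $\omega(\lambda)\in(0,1)$ and $A$ are given by elliptic integrals, and $j_{\alpha-1}$ is the first positive zero of the Bessel function $J_{\alpha-1}$. In the third row $m_n(\mu)$ is asymptotic to a multiple of $\lambda^nn^{-\alpha}$. No lower confidence bound, whatever function of the record it uses, improves either exponent or the constant for all chains with the given $\mu$. The proof uses the Smith-Tierney formula to realize every $\mu$ by an independence sampler whose record is a renewal process.

Estimation of the rate from a fully observed finite chain was studied by Hsu *et al.* (2019), and trace-class chains were treated by Qin, Hobert and Khare (2019). Neither setting has continuous spectrum. Metropolis chains commonly do, because of their rejection probabilities (Atchadé and Perron, 2007). Chepelianskii *et al.* (2023) describe how the leading eigenvalue of a random walk sampler can merge with the band as the step size grows. For the independence sampler, Wang (2022) gives exact convergence rates and Brown (2026) studies the unreliability of diagnostics in high dimensions. The analogous estimation problem in lattice field theory has been approached by the Lanczos method (Wagman, 2025). We know of no earlier determination of the attainable accuracy.

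Several of our tools are borrowed. Minimizing a functional over a neighbourhood of the data is the method of Donoho (1988). Berg and Song (2023) fit moment sequences to sample autocovariances in order to estimate asymptotic variances. Polyanskiy and Wu (2019) evaluate statistical moduli of continuity by complex analysis. Chebyshev polynomials are standard in the analysis of the Lanczos method with exact data; see Kuczyński and Woźniakowski (1992).

Section 2 defines the estimator and expresses its error through a modulus of continuity. Section 3 proves the matching lower bound, and Section 4 evaluates the modulus. Section 5 deals with estimators that are not confidence bounds, and with two-sided intervals. In Section 6 we apply the results to the example of Smith and Tierney.

## 2. The estimator

For probability measures with compact support in $[0,1)$, define

$$d(\mu,\mu')=\sup_{n\ge0}|m_n(\mu)-m_n(\mu')|,\qquad \Delta_\mu(\delta)=\lambda(\mu)-\min\{\lambda(\mu'):d(\mu,\mu')\le\delta\}.$$

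The minimum is attained, by weak compactness of the probability measures on $[0,\lambda(\mu)]$.

Let $J=\lceil(\log N)^2\rceil$ and $\delta_N=N^{-1/2}(\log N)^3$. With $\bar Y$ the sample mean, put

$$\hat c_n=\frac1{N-n}\sum_{i=0}^{N-n-1}Y_iY_{i+n}-\bar Y^2,\qquad \hat m_n=\hat c_n/\hat c_0 .$$

Let $\hat\lambda(\delta)$ be the smallest $b\in[0,1]$ for which some probability measure $\mu'$ on $[0,b]$ satisfies

$$|m_n(\mu')-\hat m_n|\le\delta,\qquad 1\le n\le J. \tag{3}$$

We set $\hat\lambda(\delta)=1$ if there is no such $b$, or if $\hat c_0=0$. Our estimator is $\hat\lambda=\hat\lambda(\delta_N)$. The constraints (3) are linear in $\mu'$, so it can be found by bisection in $b$, with a convex feasibility problem at each step.

**Theorem 1.** Fix $\beta$ and $\sigma$, and let $\delta=\delta(N)\ge\delta_N$. With probability tending to 1, uniformly over $\mathcal C(\beta,\sigma)$,

$$0\le\Delta_\mu(\delta/2)\le\lambda-\hat\lambda(\delta)\le\Delta_\mu(2\delta).$$

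*Proof of Theorem 1.* By the Markov property, $|\mathrm{Cov}(Y_0Y_n,Y_iY_{i+n})|\le\beta^{i-n}$ for $i\ge n$. For smaller $i$ the covariance is at most 1 in absolute value. Hence the average in $\hat c_n$ has variance $O(J/N)$ for each $n\le J$, and $\bar Y$ has variance $O(1/N)$. Summing over $n$, and using $\mathrm{Var}_\Pi f\ge\sigma^2$, we obtain

$$\max_{n\le J}|\hat m_n-m_n(\mu)|=O_p(JN^{-1/2})$$

uniformly over the class. This maximum is therefore at most $\delta/2$ with probability tending to 1.

On that event, every $\mu'$ with $d(\mu,\mu')\le\delta/2$ satisfies (3), which gives the middle inequality. Conversely, suppose $\mu'$ satisfies (3) and $\lambda(\mu')\le\lambda$. Its moments differ from those of $\mu$ by at most $3\delta/2$ for $n\le J$, and by at most $\beta^J$ for $n>J$. Thus $d(\mu,\mu')\le2\delta$ for large $N$, and the last inequality follows. ∎

For a fixed chain, the conclusion persists under any initial distribution that is absolutely continuous with respect to $\Pi$.

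We call statistics $\ell_N=\ell_N(Y_0,\dots,Y_{N-1})$ a *lower confidence bound of level* $1-q$ if, for all $\beta$ and $\sigma$,

$$\liminf_{N\to\infty}\ \inf_{\mathcal C(\beta,\sigma)}\Pr\{\ell_N\le\lambda\}\ge1-q .$$

By Theorem 1, $\hat\lambda$ is such a bound for every $q>0$.

## 3. The independence sampler as the hardest case

The estimator $\hat\lambda$ uses only second moments of the record. We now show that, in the worst case, the rest of the record does not help.

Consider the independence sampler with target $\Pi$, proposal $P$ and positive weight function $w=d\Pi/dP$. The rejection probability at a state of weight $z$ is

$$r(z)=1-\int\frac{\Pi(dy)}{z\vee w(y)} .$$

Smith and Tierney (1996, Theorem 1 and Lemma 3) proved that, for $n\ge1$,

$$K^n(x,dy)=\left\{\int_{w(x)\vee w(y)}^\infty\frac{n\,r(z)^{n-1}}{z^2}\,dz\right\}\Pi(dy)+r(w(x))^n\delta_x(dy). \tag{4}$$

The geometric rate of this chain is $1-1/w^*$, where $w^*$ is the essential supremum of $w$.

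**Proposition 1.** Let $0<\rho<1$ and $\lambda=\lambda(\mu)<1$. There is an independence sampler $S(\rho,\mu)$, with a distinguished state $*$ of stationary probability $\rho$, such that the indicator of $*$ has spectral measure $\mu$. It satisfies $1-1/w^*=\lambda$, and its spectrum on mean-zero functions lies in $[0,\lambda]$. If $\mu$ has finite support, so does $\Pi$.

*Proof of Proposition 1.* For $0\le x<1$ define

$$G(x)=\frac{\rho}{\rho+(1-\rho)\mu((x,1))},\qquad\frac1{w(x)}=\int_x^1\frac{ds}{G(s)} .$$

On $\{*\}\cup[0,\lambda]$, define $\Pi$ by $\Pi(\{*\})=\rho$ and $\Pi(\{*\}\cup[0,x])=G(x)$. In weights and in inequalities we treat $*$ as a second copy of 0. Then

$$\frac1{w(x)\vee w(y)}=\int_0^1 1\{x\le s\}\,1\{y\le s\}\,\frac{ds}{G(s)} . \tag{5}$$

The integral of (5) with respect to $\Pi(dy)$ is $1-x$. Taking $x=0$ shows that $P=\Pi/w$ is a probability measure, and for general $x\in[0,1)$ we obtain $r(w(x))=x$. The substitution $z=w(s)$ in (4) now gives

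$$K^n(*,\{*\})=\rho\int_0^1\frac{ns^{n-1}}{G(s)}\,ds=\rho+(1-\rho)m_n(\mu).$$

By (2), the spectral measure is $\mu$.

Since $G(x)=1$ exactly when $x\ge\lambda$, we have $1/w^*=1-\lambda$. The operator $K$ is nonnegative definite by (5). Its norm on mean-zero functions is at most $\lambda$, because $K(x,\cdot)\ge(1-\lambda)\Pi$. The last assertion is clear from the form of $G$. ∎

From now on, $S(\rho,\mu)$ is always observed through the indicator of $*$.

**Theorem 2.** Let $0<\beta<1$ and $\eta>0$. There is $\rho_0=\rho_0(\beta,\eta)>0$ with the following property. Given $\mu$ with $\lambda=\lambda(\mu)\le\beta$, and $0<\rho<1$, put

$$\epsilon_N=\begin{cases}\Delta_\mu(N^{-1/2-\eta}),&\rho\le\rho_0,\\ \Delta_\mu(N^{-1-\eta}),&\rho>\rho_0.\end{cases}$$

(a) Under $S(\rho,\mu)$, every lower confidence bound of level $1-q$ satisfies
$$\liminf_{N\to\infty}\Pr\{\lambda-\ell_N\ge\epsilon_N\}\ge1-q .$$

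(b) There are measures $\mu_N$ with $\lambda(\mu_N)=\lambda-\epsilon_N$ such that every estimator has error at least $\epsilon_N/2$, with probability at least $1/2-o(1)$, under one of $S(\rho,\mu)$ and $S(\rho,\mu_N)$.

So when $\rho\le\rho_0$, any accuracy that a lower confidence bound achieves with $N$ observations is achieved by $\hat\lambda$ with $N^{1+3\eta}$. The proof depends on a comparison of two renewal processes.

**Lemma 1.** Let $0<\zeta<1$, let $\mu$ and $\mu'$ be supported in $[0,\beta]$, and suppose $d(\mu,\mu')\le\delta$. The total variation distance between the laws of the records of $S(\rho,\mu)$ and $S(\rho,\mu')$ is at most $CN\delta^{1-\zeta}$. If $\rho$ is below a threshold depending only on $\beta$ and $\zeta$, it is at most $CN^{1/2}\delta^{1-\zeta}$. Here $C=C(\rho,\beta,\zeta)$.

*Proof of Lemma 1.* Let $u_n=\rho+(1-\rho)m_n(\mu)$. Let $g_n$, $n\ge1$, be the distribution of the return time to $*$, and let $t_n=\sum_{k>n}g_k$. In the stationary chain, the first visit to $*$ occurs at time $n\ge0$ with probability $\rho t_n$. The record is a function of this delay and of $N$ independent return times. Primes will denote the same quantities for $\mu'$.

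Put $v_0=1$ and $v_n=u_n-u_{n-1}$. The renewal equation says that the generating functions of $t$ and $v$ are reciprocals. Hence $\sum t_n=1/\rho$ and, with $\star$ denoting convolution,

$$t-t'=t\star t'\star(v'-v). \tag{6}$$

Moreover $v_0=v_0'$, and for $k\ge1$,

$$|v_k-v_k'|\le2\min(\delta,\beta^{k-1})\le2\delta^{1-\zeta}\beta^{\zeta(k-1)} . \tag{7}$$

It follows that $\sum|t_n-t_n'|\le C\delta^{1-\zeta}$. A bound of the same form holds for $g_n=t_{n-1}-t_n$, and the first assertion follows.

For the second assertion we need relative errors. From any state the chain moves to $*$ with probability at least $c=\rho(1-\beta)$, so

$$g_n\ge c\,t_{n-1},\qquad t_n\le(1-c)t_{n-1} . \tag{8}$$

We claim that $(t_n)_{n\ge0}$ is log-convex. Let $K_0$ be the compression of $K$ to functions vanishing at $*$, and let $h(x)=K(x,\{*\})1\{x\ne*\}$. Reversibility gives $\rho g_n=\langle h,K_0^{n-2}h\rangle_\Pi$ for $n\ge2$. Since $K_0$ is nonnegative definite, $(g_n)_{n\ge2}$ is a mixture of nonnegative geometric sequences. So is $(t_n)_{n\ge1}$, and therefore $t_n^2\le t_{n-1}t_{n+1}$ for $n\ge2$. For $n=1$, direct calculation gives $t_0t_2-t_1^2=u_1-u_2\ge0$. This proves the claim.

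Since $t_0=1$, log-convexity gives $t_i\le t_n^{i/n}$ for $i\le n$. With $M_n=\max(t_n,t_n')$, we deduce

$$t_it_j\le t_{i+j},\qquad t_it_j'\le M_{i+j},\qquad M_{n-k}\le\frac{M_n}{\min(t_k,t_k')} .$$

Substituting these in (6),

$$|t_n-t_n'|\le nM_nD,\qquad\text{where } D=\sum_{k\ge1}\frac{|v_k-v_k'|}{\min(t_k,t_k')} . \tag{9}$$

By (8), $1/\rho=\sum t_n\le k+t_k/c$, so that $t_k\ge(1-\beta)(1-k\rho)$. Suppose $\rho\le1/2$, and let $k_0=\lfloor1/(2\rho)\rfloor$. Then $t_{k_0}\ge(1-\beta)/2$, and for every $k$,

$$t_k\ge t_{k_0}^{\lceil k/k_0\rceil}\ge\{(1-\beta)/2\}^{1+k/k_0} .$$

The same holds for $t_k'$. If $\rho$ is so small that $\{(1-\beta)/2\}^{1/k_0}\ge\beta^{\zeta/2}$, then (7) gives $D\le C\delta^{1-\zeta}$.

Finally, (8) and (9) give $|g_n-g_n'|\le2nM_{n-1}D$ and $g_n+g_n'\ge cM_{n-1}$. The squared Hellinger distance between the return times is therefore at most

$$\sum_n\frac{(g_n-g_n')^2}{g_n+g_n'}\le\frac{4D^2}c\sum_n n^2(1-c)^{n-1}\le CD^2 .$$

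By (9), a bound of the same form holds for the delays. Squared Hellinger distance is subadditive over independent components, and Hellinger distance dominates total variation. This proves the second assertion. ∎

*Proof of Theorem 2.* Choose $\zeta$ with $(1+\eta)(1-\zeta)>1$, which also ensures $(1/2+\eta)(1-\zeta)>1/2$. Let $\rho_0$ be the threshold of Lemma 1, and let $\mu_N$ attain the minimum defining $\epsilon_N$. The total variation distance between the two records then tends to 0.

Both samplers belong to $\mathcal C(\beta,\sigma)$ with $\sigma^2=\rho(1-\rho)$. The event $\{\ell_N\le\lambda-\epsilon_N\}$ has probability at least $1-q-o(1)$ under $S(\rho,\mu_N)$, and hence under $S(\rho,\mu)$. This proves (a). For (b), an estimate cannot be at distance less than $\epsilon_N/2$ from both rates. ∎

The proof of Lemma 1 also covers any number of independent runs of total length $N$, each started from $\Pi$ or from $*$. Such a record is a function of at most $N$ delays and $N$ return times. Replication therefore does not evade the lower bound.

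## 4. Exact rates of estimation

Let $0\le a<b<1$. We say that $\mu$ *has band* $[a,b]$ if its absolutely continuous part has positive density almost everywhere on $[a,b]$, and its support contains only finitely many other points. Put $Q(t)=(t-a)(t-b)(1-at)(1-bt)$, and define

$$I=\int_b^1\frac{dt}{\sqrt{Q(t)}},\qquad\omega(x)=\frac1I\int_b^x\frac{dt}{\sqrt{Q(t)}},\qquad A=A(a,b)=\frac{2}{I\sqrt{Q'(b)}} . \tag{10}$$

Thus $\omega$ increases from 0 to 1 on $[b,1]$, and $\omega(x)\sim A\sqrt{x-b}$ as $x\downarrow b$.

**Theorem 3.** Let $\lambda=\lambda(\mu)\in(0,1)$, and let $\delta\downarrow0$.

(i) If the support of $\mu$ has no accumulation point other than 0, as when $K$ is compact, then $\Delta_\mu(\delta)=\delta^{1+o(1)}$.

(ii) If $\mu$ has band $[a,b]$ and $\lambda>b$, then $\Delta_\mu(\delta)=\delta^{\omega(\lambda)+o(1)}$.

(iii) Suppose $\mu$ has band $[a,b]$ with $\lambda=b$. Suppose also that, near $\lambda$, it is absolutely continuous with density asymptotic to $c(\lambda-x)^{\alpha-1}$, where $c,\alpha>0$. Then
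$$\Delta_\mu(\delta)\sim\left\{\frac{2j_{\alpha-1}}{A\log(1/\delta)}\right\}^2 .$$

Since $\log(1/\delta_N)\sim\frac12\log N$, Theorems 1 and 3 give the table in Section 1, with convergence in probability. Theorem 2, with $\eta$ arbitrarily small, shows that its entries cannot be improved.

We prepare for the proof by recalling some classical facts. Write $T_n$ for the Chebyshev polynomials, and $\|H\|=\max_{[-1,1]}|H|$. For a polynomial $H$ of degree at most $n$, the inequalities of Markov and Bernstein are

$$\|H'\|\le n^2\|H\|,\qquad|H(y)|\le\|H\|\,\bigl|y+\sqrt{y^2-1}\bigr|^n\quad(y\in\mathbb C), \tag{11}$$

where the root is chosen to make the last modulus at least 1. Let $\nu$ be a finite measure on $[-1,1]$ whose absolutely continuous part has almost everywhere positive density. The Erdős-Turán theorem (Stahl and Totik, 1992, Chapters 3 and 4) gives, uniformly in $H$,

$$\|H\|\le e^{o(n)}\|H\|_{L^2(\nu)} . \tag{12}$$

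We also need Schwarz's map of a disc onto an ellipse (Nehari, 1952, Chapter VI). After a real Möbius transformation it takes the form

$$\psi(z)=\cosh\{\omega(z)\log R\},\qquad\log R=\pi I\Big/\int_a^b|Q(t)|^{-1/2}dt,$$

continued analytically from $(b,1)$. It maps the unit disc conformally onto the interior of the ellipse $|y+\sqrt{y^2-1}|=R$, and extends analytically across the unit circle. It is real and increasing on $(-1,1)$, and takes $[a,b]$ onto $[-1,1]$. Expanding at $b$,

$$2\psi'(b)=(A\log R)^2 . \tag{13}$$

Below, $\nu$ and $\nu'$ denote the images of $\mu$ and $\mu'$ under $\psi$. The next lemma says, roughly, that knowing all moments of $\mu$ to within $R^{-n}$ amounts to knowing the first $n$ moments of $\nu$.

**Lemma 2.** Uniformly over polynomials $H$ of degree at most $n$,

$$\left|\int H\,d(\nu-\nu')\right|\le R^{n+o(n)}\|H\|\,d(\mu,\mu'), \tag{14}$$

where the $o(n)$ term depends only on $a$ and $b$. In the other direction,

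$$d(\mu,\mu')\le2\sum_{k\ge1}R^{-k}\left|\int T_k\,d(\nu-\nu')\right| . \tag{15}$$

*Proof of Lemma 2.* Let $R_1>R$. By (11), $|H\circ\psi|\le R_1^n\|H\|$ on a circle of radius greater than 1 that does not depend on $n$. By Cauchy's estimates, the absolute values of the Taylor coefficients of $H\circ\psi$ sum to at most $CR_1^n\|H\|$. Integrating term by term gives (14).

Each power of $\psi^{-1}$ is analytic and bounded by 1 inside the ellipse. Its Chebyshev series therefore converges uniformly on compact subsets, and the $k$th coefficient is at most $2R^{-k}$ in absolute value. Integrating this series gives (15). ∎

For a measure $\nu$ on $[-1,1]$ with infinite support, let

$$e_m(\nu)=\min_{\deg H<m}\frac{\int(1-y)H^2\,d\nu}{\int H^2\,d\nu} .$$

It is classical that $1-e_m(\nu)$ is the largest node of the $m$-point Gauss rule for $\nu$. The following limit is of the type established by Levin and Lubinsky (2008). We include a short proof.

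**Lemma 3.** Suppose $\nu$ satisfies the hypothesis of (12), and near 1 is absolutely continuous with density asymptotic to $c(1-y)^{\alpha-1}$. Then $m^2e_m(\nu)\to j_{\alpha-1}^2/2$.

*Proof of Lemma 3.* We may take $c=1$. For the Jacobi measure $(1-y)^{\alpha-1}dy$, the result is Theorem 8.1.2 of Szegő (1975).

Let $\nu_1$ and $\nu_2$ both satisfy the hypotheses, and suppose $e_m(\nu_1)=O(m^{-2})$. Take $H$ extremal for $\nu_1$, with $\int H^2d\nu_1=1$. Fix $0<\eta<1$, and set $k=\lceil\eta m\rceil$ and $H_1=H\cdot\{(1+y)/2\}^k$. On some interval $[1-s,1]$, the ratio $d\nu_2/d\nu_1$ lies between $1-\eta$ and $1+\eta$. On $[-1,1-s]$, $H_1$ is exponentially small in $m$, by (12). Also

$$\{1-k(1-y)\}H^2\le H_1^2\le H^2\quad\text{on }[-1,1].$$

Since $k\,e_m(\nu_1)\to0$, it follows that

$$\int(1-y)H_1^2\,d\nu_2\le(1+\eta)e_m(\nu_1)+o(m^{-2}),\qquad\int H_1^2\,d\nu_2\ge1-\eta-o(1).$$

Hence

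$$e_{m+k}(\nu_2)\le\frac{1+\eta}{1-\eta}\,e_m(\nu_1)+o(m^{-2}).$$

Take $\nu_1$ to be the Jacobi measure and $\nu_2=\nu$. Since $e_m$ decreases in $m$, letting $\eta\downarrow0$ gives the required upper limit. The two measures may now be interchanged, and this gives the lower limit. ∎

*Proof of Theorem 3.* For the upper bounds, let $\mu'$ satisfy $d(\mu,\mu')\le\delta$ and $\lambda'=\lambda(\mu')\le\lambda$. Constants may depend on $\mu$ but not on $\mu'$.

*Case (i).* Fix $0<s<\lambda$. Let $U$ be a real polynomial that vanishes at the finitely many atoms in $[s,\lambda)$ but not at $\lambda$. The polynomial $(x-\lambda')x^{2m}U(x)^2$ is nonpositive on the support of $\mu'$, and the sum of the absolute values of its coefficients is bounded. Its $\mu$-integral is therefore at most $C\delta$, which gives

$$(\lambda-\lambda')\lambda^{2m}\le C(s^{2m}+\delta).$$

Choosing $m$ so that $s^{2m}$ is comparable to $\delta$, we get $\Delta_\mu(\delta)\le C\delta^{1-\log\lambda/\log s}$, where $s$ is arbitrarily small. In the other direction, moving the atom at $\lambda$ a distance $\epsilon$ to the left changes every moment by at most $C\epsilon$. So $\Delta_\mu(\delta)\ge\delta/C$ for small $\delta$.

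In the remaining cases, write $\xi=\psi(\lambda)$ and $\xi'=\psi(\lambda')$, and let $\nu_0$ be the restriction of $\nu$ to $[-1,1]$. Let $U$ be the monic polynomial whose zeros are the atoms of $\nu$ outside $[-1,1]\cup\{\xi\}$.

*Case (ii).* Put $\phi=\xi+\sqrt{\xi^2-1}=R^{\omega(\lambda)}$, so that $1<\phi<R$. The polynomial $(y-\xi')U^2T_m^2$ has nonpositive $\nu'$-integral, and $T_m(\xi)\ge\phi^m/2$. By (14),

$$(\xi-\xi')\phi^{2m}\le C\{1+\delta R^{2m+o(m)}\}.$$

Choosing $m$ so that $R^{-2m}$ is comparable to $\delta$ gives $\Delta_\mu(\delta)\le\delta^{\omega(\lambda)+o(1)}$.

For the reverse inequality, fix $\eta>0$ and put $\xi_n=\xi-\phi^{-(1+\eta)n}$. Let $H_k$ be the orthonormal polynomials of $\nu_0$. Form $\nu'$ from $\nu$ by moving the atom at $\xi$ to $\xi_n$ and adding the signed measure $g\nu_0$, where

$$g=\nu(\{\xi\})\sum_{k=0}^n\{H_k(\xi)-H_k(\xi_n)\}H_k .$$

Then $\nu$ and $\nu'$ agree on polynomials of degree at most $n$. By (11) and (12), $\|g\|\le e^{o(n)}\phi^{-\eta n}\to0$. So for large $n$, $\nu'$ is a probability measure whose largest support point is $\xi_n$. By (11) and (15),

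$$d(\mu,\mu')\le2\sum_{k>n}R^{-k}\{1+(\xi-\xi_n)k^2\phi^k\}\le CR^{-n} .$$

Take the least $n$ with $CR^{-n}\le\delta$. Then $\Delta_\mu(\delta)$ is at least a constant multiple of $\delta^{(1+\eta)\omega(\lambda)}$, and $\eta$ is arbitrary.

*Case (iii).* Here $\xi=1$, and both $\nu_0$ and $U^2\nu$ satisfy the hypotheses of Lemma 3. Put $m_\delta=\log(1/\delta)/(2\log R)$.

Let $m=\lfloor(1-\eta)m_\delta\rfloor$, and let $H$ be extremal for $e_m(U^2\nu)$, with $\int H^2U^2d\nu=1$. Apply (14) and (12) to $(y-\xi')H^2U^2$, whose $\nu'$-integral is nonpositive. This gives

$$1-e_m(U^2\nu)-\xi'\le\delta R^{2m+o(m)}=o(m^{-2}).$$

Since $\eta>0$ is arbitrary, $1-\xi'\le\{1+o(1)\}j_{\alpha-1}^2/(2m_\delta^2)$.

For the reverse inequality, form $\nu'$ by replacing $\nu_0$ with its $m$-point Gauss rule. This rule has positive weights and nodes in $(-1,1)$, and is exact to degree $2m-1$. By (15), $d(\mu,\mu')\le CR^{-2m}$, which is at most $\delta$ for some $m=m_\delta+O(1)$. The largest support point of $\nu'$ is $1-e_m(\nu_0)$.

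Together, the two bounds show that

$$\Delta_\mu(\delta)\sim\frac{j_{\alpha-1}^2}{2\psi'(b)\,m_\delta^2},$$

and (13) turns this into the stated formula. ∎

For comparison, a rough calculation shows what a single exponential can achieve. If the rest of the spectrum ends at $b<\lambda$, a fit at lag $n$ has bias of order $(b/\lambda)^n$ and noise of order $\lambda^{-n}N^{-1/2}$. These balance at the exponent $\frac12(1-\log\lambda/\log b)$. Now $\omega$ is the harmonic measure of the unit circle in the disc slit along $[a,b]$. The maximum principle on $b<|z|<1$ therefore shows that $\omega(\lambda)>1-\log\lambda/\log b$, so $\hat\lambda$ has a strictly better exponent.

## 5. Arbitrary estimators

In case (iii) the error of $\hat\lambda$ is deterministic to first order. If we give up the confidence property, it can be removed by extrapolation. We now show that no definite rate is gained in this way, even if $\alpha$ is known and no uniformity is required.

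Fix $\alpha>0$ and put $W(z)=(1-z)^{\alpha-1}$. Let $\Theta$ be the set of pairs $(\lambda,h)$, where $0<\lambda<1$ and $h$ is a positive continuous function on $[0,1]$ with $\int_0^1hW=1$. We give $h$ the uniform norm. Let $\mu_{\lambda,h}$ be the law of $\lambda Z$, where $Z$ has density $hW$. These measures all fall under case (iii), and

$$m_n(\mu_{\lambda,h})\sim h(1)\Gamma(\alpha)\lambda^nn^{-\alpha} .$$

**Theorem 4.** (a) For every chain in case (iii) of Theorem 3,
$$\tfrac13\{4\hat\lambda(\delta_N)-\hat\lambda(\delta_N^{1/2})\}=\lambda+o_p((\log N)^{-2}).$$

(b) Fix $0<\rho<1$, any estimators $\tilde\lambda_N$, and any positive sequence $\epsilon_N=o((\log N)^{-2})$. For all $(\lambda,h)$ outside a meagre subset of $\Theta$, and hence for a dense set of pairs, the sampler $S(\rho,\mu_{\lambda,h})$ satisfies
$$\limsup_{N\to\infty}\Pr\{|\tilde\lambda_N-\lambda|>\epsilon_N\}\ge\tfrac12 .$$

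*Proof of Theorem 4.* Part (a) follows from Theorem 1, since $\Delta_\mu(\delta^{1/2})\sim4\Delta_\mu(\delta)$ by Theorem 3.

For (b), note that $\Theta$ is an open subset of a complete metric space, so Baire's theorem applies. Let $\Theta_k$ be the set of pairs for which

$$\Pr\{|\tilde\lambda_N-\lambda|\le\epsilon_N\}\ge\tfrac12+\tfrac1k\quad\text{for all }N\ge k .$$

The probability of each binary record is continuous on $\Theta$, so the left side is upper semicontinuous and $\Theta_k$ is closed. Every exceptional pair lies in some $\Theta_k$. It is therefore enough to show that $\Theta_k$ has no interior point.

Suppose $(\lambda,h)$ is one. Put $s=3\epsilon_N/\lambda$, and let $n$ be the least integer with $\lambda^n\le N^{-2}$. Then $sn^2\to0$. For polynomials of degree at most $n$, we have the weighted Markov inequality

$$\int_0^1|H'|W\le Cn^2\int_0^1|H|W,$$

where $C$ depends only on $\alpha$ (Mastroianni and Totik, 2000, Section 7). By Taylor's formula, the linear functional

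$$\Lambda(H)=\int_0^1\{H((1-s)z)-H(z)\}h(z)W(z)\,dz$$

satisfies $|\Lambda(H)|\le\tau_N\int|H|W$, where $\tau_N=(e^{Csn^2}-1)\max h\to0$.

Consider the functionals $H\mapsto\int HgW$, with $g$ continuous and $|g|\le1$. They form a convex set in a finite-dimensional space, and its closure is the unit ball dual to the norm $\int|H|W$. This set therefore contains the open unit ball. Hence $\Lambda(H)=\int HgW$ for some continuous $g$ with $|g|\le2\tau_N$, and $\int gW=\Lambda(1)=0$.

For large $N$, both $(\lambda,h+g)$ and $((1-s)\lambda,h)$ lie in $\Theta_k$. Their measures have the same first $n$ moments, so their distance $d$ is at most $N^{-2}$. By Lemma 1, the total variation distance between their records tends to 0. But their rates differ by $3\epsilon_N$, so the two events in the definition of $\Theta_k$ are disjoint. This is a contradiction. ∎

A diagnostic also needs an upper bound on $\lambda$. Some assumption is unavoidable here, since Lemma 1 shows that a sufficiently small atom above $\lambda$ cannot be detected. We assume, for given $0<p<1$ and $\alpha\ge0$, that

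$$\mu([\lambda-s,\lambda])\ge ps^\alpha,\qquad0<s\le1 . \tag{16}$$

For $\alpha=0$, this says that the top eigenvalue accounts for at least a fraction $p$ of the variance of $f$. Fix $0<\lambda_0<1$, let $A=A(0,\lambda_0)$, and define

$$\epsilon_N^*=\left(\frac{2L_N}{A\log N}\right)^2,\qquad L_N=\begin{cases}\operatorname{arccosh}(2/p-1),&\alpha=0,\\ 2\alpha\log\log N,&\alpha>0.\end{cases}$$

**Theorem 5.** Let $0<\eta<1$.

(a) Consider any sequence of chains in a fixed class $\mathcal C(\beta,\sigma)$ that satisfy (16) and have rates $\lambda_N\to\lambda_0$. Then
$$\Pr\{\hat\lambda\le\lambda_N\le\hat\lambda+(1+\eta)\epsilon_N^*\}\to1 .$$

(b) For each sufficiently small fixed $\rho$, there are finitely supported measures $\mu_N$ and $\mu_N'$ satisfying (16) for large $N$, with rates $\lambda_0$ and $\lambda_0+(1-\eta)\epsilon_N^*$, such that the total variation distance between the records of $S(\rho,\mu_N)$ and $S(\rho,\mu_N')$ tends to 0.

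Thus, when $\sigma$ may be arbitrarily small, the shortest uniformly valid intervals near $\lambda_0$ have worst-case length asymptotic to $\epsilon_N^*$. The local minimax error, in probability, is $\epsilon_N^*/2$. The samplers in (b) are finite, so a Hilbert-Schmidt assumption alone gives no uniform improvement.

*Proof of Theorem 5.* We use $\psi$ and $R$ for the interval $[0,\lambda_0]$. Let $\zeta>0$ be small compared with $\eta$.

(a) Put $\epsilon=(1+\eta)\epsilon_N^*$ and $b_N=\lambda_N-\epsilon$, and let $\mu$ be the spectral measure of the $N$th chain. By Theorem 1, it suffices to show that, for large $N$, no $\mu'$ on $[0,b_N]$ satisfies $d(\mu,\mu')\le2\delta_N$. Suppose there is one. Let

$$n=\left\lfloor\frac{(1-\zeta)\log N}{2\log R}\right\rfloor,\qquad H(y)=1+T_n\left(\frac{2(y+1)}{\psi(b_N)+1}-1\right).$$

Then $H\circ\psi$ is nonnegative on $[0,1)$ and at most 2 on $[0,b_N]$. Also $\|H\|\le e^{o(n)}$, since $\psi(b_N)\to1$. By (14), $\int H\circ\psi\,d\mu\le2+o(1)$.

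On the other hand, (13) shows that on $[\lambda_N-\zeta\epsilon,\lambda_N]$,

$$H\circ\psi\ge1+\cosh\left[\{1+o(1)\}\,nA\log R\,\sqrt{(1-\zeta)\epsilon}\right]\ge1+\cosh(\kappa L_N)$$

for a constant $\kappa>1$. By (16),

$$p(\zeta\epsilon)^\alpha\{1+\cosh(\kappa L_N)\}\le2+o(1).$$

For $\alpha=0$ this contradicts $p(1+\cosh L_N)=2$. For $\alpha>0$ the left side is at least a constant multiple of $(\log N)^{2\alpha(\kappa-1)}$, which tends to infinity.

(b) Put $\epsilon=(1-\eta)\epsilon_N^*$, $\xi=\psi(\lambda_0+\epsilon)$ and $n=\lceil(1+\zeta)\log N/(2\log R)\rceil$. By (13), $T_n(\xi)\le\cosh(\kappa L_N)$ for large $N$, now with a constant $\kappa<1$.

Let $y_k=\cos(k\pi/n)$, $0\le k\le n$, and let $l_k$ be the value at $\xi$ of the Lagrange basis polynomial for $y_k$. The product formula shows that $(-1)^kl_k>0$ and $l_0\ge1$. Interpolating $1$ and $T_n$ gives $\sum l_k=1$ and $\sum|l_k|=T_n(\xi)$. With $p_N=2/\{1+T_n(\xi)\}$, define

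$$\nu=p_N\sum_{k\text{ even}}l_k\delta_{y_k},\qquad\nu'=p_N\Bigl(\delta_\xi+\sum_{k\text{ odd}}|l_k|\delta_{y_k}\Bigr).$$

These are probability measures that agree on polynomials of degree at most $n$. Their largest support points are 1 and $\xi$, and each of these carries mass at least $p_N$.

If $\alpha=0$, then $p_N\ge p$. We take $\mu_N$ and $\mu_N'$ to be the preimages of $\nu$ and $\nu'$ under $\psi$, and (16) holds.

If $\alpha>0$, then $p_N\ge(\log N)^{-2\alpha\kappa}$, so $(1-p)p_N\ge p\epsilon^\alpha$ for large $N$. We take instead the preimages of $(1-p)\nu+p\delta_1$ and $(1-p)\nu'+p\delta_1$. The first has mass at least $p$ at $\lambda_0$. For the second, the atom at $\lambda_0+\epsilon$ gives (16) when $s<\epsilon$, and the atom at $\lambda_0$ gives it when $s\ge\epsilon$.

In both cases, (15) and $\xi\to1$ give

$$d(\mu_N,\mu_N')\le2\sum_{k>n}R^{-k}\{2+T_k(\xi)\}\le N^{-(1+\zeta)/2+o(1)} .$$

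The second assertion of Lemma 1, with its exponent taken sufficiently close to 1, finishes the proof. ∎

## 6. An example: the exponential sampler

Smith and Tierney considered the target density $e^{-x}$ and the proposal density $\theta e^{-\theta x}$ on $(0,\infty)$, where $0<\theta<1$, together with the event $E=(y,\infty)$. The rate is $\lambda=1-\theta$. For every $x>y$, their formula (15) can be written

$$\Pr\{X_n>y\mid X_0=x\}=e^{-y}\left\{1+\int_0^y\left[(1-\theta)e^{-\theta s}\right]^ne^s\,ds\right\}.$$

Comparing with (2), we find $\rho=e^{-y}$, and $\mu$ has density proportional to $t^{-1-1/\theta}$ on

$$[a,b]=[(1-\theta)e^{-\theta y},\,1-\theta].$$

This is case (iii) with $\alpha=1$. Hence, in probability,

$$(\log N)^2(\lambda-\hat\lambda)\to\frac{16j_0^2}{A(a,b)^2},\qquad j_0=2.4048\ldots \tag{17}$$

The lower bound applies to this very chain. From any state in $E$, a proposal in $[0,y]$ is accepted with certainty, so $E$ can be merged into a single state without losing the Markov property. The record is thus a renewal process. It has the same renewal sequence as the record of $S(\rho,\mu)$, and therefore the same law. By Theorem 2, no lower confidence bound improves the constant in (17) by more than a factor of 4, whatever the value of $y$. The possible factor tends to 1 as $y\to\infty$.

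To see the size of the constant, let $y\to\infty$ and then $\theta\to0$. In (10) we have $I\to\pi/2$ and $Q'(b)\sim2\theta$, so the limit in (17) is asymptotic to $2\pi^2j_0^2\theta\approx114\,\theta$. The relative error in the spectral gap $\theta$ is then about $114/(\log N)^2$. If this leading term is taken at face value, a relative error of ten per cent requires about $5\times10^{14}$ steps.

These limits concern the record of one function, and other output may be much more informative. Suppose the weights of the $N$ proposals are stored, even up to an unknown constant. The ratio of their mean to their maximum estimates $\theta=1/w^*$. In this example its error is $O_p(N^{-1/2})$, since the relative error of the maximum is $O_p(N^{-1})$. So the passage from $\lambda^n$ to $\lambda^n/n$ makes confidence bounds based on the indicator record only logarithmically accurate, while the weights, which the sampler computes anyway, still give the parametric rate.
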